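# Consolidating Virtual Machines with Gaussian Bandwidth Demand: The Optimal Deterministic Online Ratio Is 5/3

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data center can place more virtual machines (VMs) on a server if it treats their bandwidth demands as random and tolerates a small overload probability $\alpha$. With independent Gaussian demands and identical servers, this is the Stochastic Bin Packing problem studied by Wang, Meng and Zhang. They gave an online algorithm with asymptotic ratio $(1+\epsilon)(\sqrt2+1)$, which was later lowered to $2+\epsilon$. We determine the optimal deterministic ratio. For every $\alpha\le 1/2$, our online algorithm uses at most $\frac53OPT+O(OPT^{4/5})$ servers. For every $\alpha<1/2$, no deterministic online algorithm has an asymptotic ratio below $5/3$. If $h\ge3$ copies of each VM fit on one server, the optimal deterministic ratio for $\alpha<1/2$ is $h/(h-1)$. Finally, a randomized algorithm achieves $1.66<5/3$ on request sequences that are fixed in advance.**

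## I. Introduction

The bandwidth used by a VM changes over time, and VMs on the same server seldom peak together. Reserving the peak demand of every VM therefore wastes capacity. Wang, Meng and Zhang [1] model the demands as independent Gaussian variables and require that each server be overloaded with probability at most $\alpha$. Requests arrive one at a time, each is placed permanently on arrival, and the aim is to use few servers. This is the online Stochastic Bin Packing problem (SBP).

The main theorem of [1] gives an asymptotic performance ratio of $(1+\epsilon)(\sqrt2+1)$ when the means are bounded away from zero. The best published ratio we know of is $2+\epsilon$, due to Breitgand and Epstein [2]. We know of no published lower bound beyond the $1.54278$ inherited from classical bin packing [12].

In this work we close the gap for deterministic algorithms. For $\alpha\le1/2$ we give an online algorithm with ratio $5/3$, without assuming that the means are bounded away from zero. For $\alpha<1/2$ we prove a matching lower bound, which holds even when all standard deviations are very small compared with the means. Classical online bin packing admits the ratio $1.57829$ [10], so online SBP is strictly harder for deterministic algorithms. For $\alpha<1/2$ we also find the optimal deterministic ratio $h/(h-1)$ when $h\ge3$ copies of every item fit in a bin. Lastly, we show that randomization goes below $5/3$ against an adversary who fixes the input in advance.

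Both bounds come from one geometric fact. Every item has a size and a direction, and mixing directions wastes capacity quadratically in their difference. An adversary can use this to stop an algorithm from ever filling a bin, while the optimum fills nearly all of its own. Conversely, the items of a nearly full bin must have nearly the same direction, and our algorithm uses this to handle its hardest case.

Section II reviews earlier work and Section III sets up the model. Sections IV and V give the algorithms for small items and for general items. Section VI proves the lower bounds, Section VII treats randomization, and Section VIII concludes.

## II. Related Work

### A. Virtual Machine Consolidation

Packing under a bound on the overflow probability goes back to Kleinberg, Rabani and Tardos [4] and to Goel and Indyk [5]. Li and Yuan [6] treat general distributions offline, relaxing both the capacity and the probability bound.

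For Gaussian items, the algorithms of [1] form groups by mean and variance and pack each group separately. Besides the general bound, [1] obtains $\sqrt2+1$ when the means come from a fixed finite set. If in addition $h$ copies of each item fit in a bin, it obtains a ratio that decreases to $4/3$ as $h$ grows. Breitgand and Epstein [2] give the online ratio $2+\epsilon$ and an offline 2-approximation. The idea of keeping together items with similar variance-to-mean ratios is theirs, and our direction is a reparametrization of that ratio. Cohen et al. [3] prove the ratio $9/4$ for First Fit, and a bound tending to $4/3$ for small items.

### B. Bin Packing

The optimal asymptotic ratio of classical online bin packing lies between $1.54278$ [12] and $1.57829$ [10]. A recent preprint lowers the upper bound to $1.57822$ [11].

We borrow three techniques from this literature. Size classes and their analysis by weights come from the HARMONIC algorithm [7], as in [1]. Setting aside a fixed fraction of the items to wait for large items is due to Yao [8], Lee and Lee [7], and Ramanan et al. [9]. Adaptive adversaries that perturb items at rapidly shrinking scales appear in [13], [14]. What is particular to SBP is the token rule of Section V and the forest of directions in Section VI.

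## III. Problem Formulation

### A. Stochastic Bin Packing

A list of independent items $\mathcal N(\mu_i,\sigma_i^2)$ with $\mu_i>0$ is to be packed into unit bins, each overflowing with probability at most $\alpha\in(0,1/2]$. Put $\beta=\Phi^{-1}(1-\alpha)\ge0$, where $\Phi$ is the standard normal distribution function. A set $U$ fits in a bin exactly when
$$\sum_{i\in U}\mu_i+\beta\sqrt{\sum_{i\in U}\sigma_i^2}\le1 .$$

We identify an item with the vector $(\mu,\beta^2\sigma^2)$. A nonnegative vector $(a,b)$ is *feasible* if $F(a,b):=a+\sqrt b\le1$. Thus a set fits exactly when its sum is feasible. Each single item is assumed feasible, and items are given exactly.

An online algorithm places each item irrevocably before seeing the next. Let $B$ be the number of bins it uses and $OPT$ the minimum number. Its *asymptotic ratio* is $\limsup_{k\to\infty}\sup_{L:\,OPT(L)=k}B(L)/k$. For a randomized algorithm we replace $B$ by $E[B]$.

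### B. Size and Direction

The *size* of a nonzero vector $x=(a,b)$ is
$$\rho(x)=\tfrac14\big(\sqrt b+\sqrt{b+4a}\big)^2 ,$$
the unique $\rho>0$ with $F(x/\rho)=1$. Its *direction* is $u(x)=\sqrt{b/\rho(x)}\in[0,1]$. Then
$$x=\rho\cdot(1-u,\;u^2).\tag{1}$$
The multiple $kx$ is feasible exactly when $\rho(x)\le1/k$. In particular, the condition $h\mu+\beta\sqrt h\,\sigma\le1$ of [1] says that $\rho\le1/h$.

### C. Equivalent Sizes

For $t\in(0,1]$ we define the *equivalent size* of $x=(a,b)$ at $t$ by
$$s_t(x)=\frac{2ta+b}{t(2-t)}=\rho(x)\left(1+\frac{(u(x)-t)^2}{t(2-t)}\right).\tag{2}$$
The second equality follows from (1). Note that $s_t$ is linear and $s_t\ge\rho$. This is the familiar device of replacing a square root by a tangent; see, e.g., [15].

**Lemma 1.** *Let $z$ be a nonzero nonnegative vector.*

*(a) If $s_t(z)\le1$ for some $t\in(0,1]$, then $z$ is feasible. The converse holds if $u(z)>0$.*

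*(b) If $z$ is feasible and $0<\epsilon\le1$, then $s_t(z)\le1+\epsilon$ for some $t\in[\epsilon,1]$.*

*(c) The sizes of the items in a feasible set add up to at most $1$.*

*Proof:* For (a), use $\rho(z)\le s_t(z)$, with equality at $t=u(z)$. For (b), take $t=\max(u(z),\epsilon)$ in (2). For (c), apply (b) to the sum $z$ of the items. This gives $\sum\rho(x)\le s_t(z)\le1+\epsilon$ for every $\epsilon\in(0,1]$. ■

**Example 1.** Let $\beta>0$. Take $n$ items of size $1/2$ with distinct directions in $(0,1)$, followed by a second copy of each. Then $OPT=n$, but by (2) items with different directions cannot share a bin. An algorithm with a bounded number of active bins, such as those of [1], uses $2n-O(1)$ bins. To go below $2$, we must keep many bins available.

## IV. A Special Case: Small Items

Suppose that every item has size at most $1/h$, for an integer $h\ge1$. We show that packing by groups has ratio $h/(h-1)$ when $h\ge3$. The definitions and lemmas hold for every $h$, and Section V uses them with $h=1$. Constants in $O(\cdot)$ depend only on $h$.

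Let $K=60h$. An item is *tiny* if its size is at most $1/K$, and *regular* otherwise. We round both coordinates of the $j$-th regular item $x$ up to multiples of
$$\delta_j=2^{-\lfloor\frac25\log_2j\rfloor}.$$
The result $\hat x\in[0,1]^2$ is the *type* of $x$. The *class* of the item and of its type is $k=\max(1,\lfloor1/\rho(\hat x)\rfloor)$. Items of class 1 are *large*. Any $k$ items of one type of class $k$ fit together, and
$$s_t(\hat x)\ge\rho(\hat x)>\frac1{k+1}\quad\text{for all }t.\tag{3}$$
For a tiny item we put $\hat x=x$.

> **Algorithm 1** (group packing)
>
> 1. Keep one active bin for each type. Pack the items of a type of class $k$ in these bins, $k$ per bin.
> 2. Split the directions into $K$ intervals of length $1/K$. Pack the tiny items of each interval by Next Fit, keeping the total size in a bin at most $1-1/K$.

Step 2 is feasible. Indeed, if $t$ is the right end of the interval, then (2) gives $s_t\le(1+1/K)\rho$ for its items. Each closed bin of step 2 has total size above $1-2/K$. Accordingly, a tiny item always receives the *weight* $w(x)=\frac K{K-2}\rho(x)$.

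Fix an optimal packing. For each of its bins $U$ that contains a regular item, let $\epsilon_U$ be the largest value of $\sqrt{\delta_j}$ over the regular items of $U$.

**Lemma 2.** *The number of types and the sum $\sum_U\epsilon_U$ are both $O(OPT^{4/5})$. For each such bin $U$ there is a $t\in(0,1]$ with*
$$\sum_{x\in U}s_t(\hat x)\le1+(3K+1)\epsilon_U.\tag{4}$$

*Proof:* By Lemma 1(c), a bin holds fewer than $K$ regular items, so their total number is $N\le K\cdot OPT$. All types lie on the grid of mesh $\delta_N$, which has $O(N^{4/5})$ points in $[0,1]^2$. Also $\sum_U\epsilon_U\le\sum_{j\le N}\sqrt{\delta_j}=O(N^{4/5})$.

For (4), choose $t\ge\epsilon_U$ by Lemma 1(b). Rounding one item adds at most $s_t(\epsilon_U^2,\epsilon_U^2)\le3\epsilon_U$ to the sum. ■

**Lemma 3.** *Let the regular items have weights in $[0,1]$, with $B\le\sum_xw(x)+O(OPT^{4/5})$. Let $R\ge K/(K-2)$ and $\epsilon_0>0$ be constants. Suppose that $w(U)\le R+O(\epsilon_U)$ for every optimal bin $U$ that contains a regular item and has $\epsilon_U\le\epsilon_0$. Then $B\le R\cdot OPT+O(OPT^{4/5})$. The same holds with expected weights and $E[B]$.*

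*Proof:* A bin of tiny items has weight at most $R$. A bin with $\epsilon_U>\epsilon_0$ has weight at most $K+2=O(\epsilon_U)$. Sum over the optimal bins and use Lemma 2. ■

**Theorem 1.** *Let $\alpha\le1/2$ and $h\ge3$. If $h\mu_i+\beta\sqrt h\,\sigma_i\le1$ for all $i$, then Algorithm 1 satisfies*
$$B\le\frac h{h-1}OPT+O(OPT^{4/5}).$$

*Proof:* Give each item of class $k$ the weight $1/k$. The weights pay for all bins except the active ones, of which there are $O(OPT^{4/5})$.

The function $\rho$ is uniformly continuous on $[0,1]^2$. So when $\epsilon_U$ is small, every regular item of $U$ has $\rho(\hat x)\le1/(h-1)$ and hence class $k\ge h-1$. By (3), $w(x)\le\frac h{h-1}s_t(\hat x)$, and tiny items satisfy the same bound. Apply (4) and Lemma 3. ■

## V. Generic Scenarios

We now allow all feasible items, so $K=60$. Algorithm 1 wastes the space beside large items. We will pair large items whenever their exact values permit, and set aside some smaller items to join them. Only one class-2 item in nine can be set aside in this way, since an optimal bin may hold three of them. This suffices except for optimal bins with sizes close to $1/2$, $1/3$ and $1/6$. For those bins, items of class 5 will pay for setting aside further items of class 2.

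We first describe the algorithm. A large item is *lonely* while nothing else is assigned to its bin. A *container* is space reserved for one item of a type $p$ of class 2, or for three items of a type $p$ of class 6 or 7. Its *vector* is $p$ or $3p$, respectively. It is *waiting* while its bin has no large item.

A type $p$ of class 2 and a type $q$ of class 5 are *linked* if $2p+q$ is feasible and, coordinatewise,
$$p\le2q+(10^{-3},10^{-3}).$$
Types of class 5 can hold *tokens*, and initially hold none.

> **Algorithm 2** (group packing with sharing)
>
> 1. *Large item.* Put it with a lonely item if the two fit together. Failing that, put it with a waiting container whose vector fits with it. Failing that, open a new bin.
> 2. *New container.* Put it with a lonely item that fits with its vector. If there is none, open a new bin.
> 3. *Red items.* Every ninth item of each type of class 2 or 6 is red, and so is every eighth item of each type of class 7. Red items go into containers *owned* by their type. A new container is created when a red item finds no room in the previous one.
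> 4. *Other items of class 2.* If a type $q$ linked to the item's type holds a token, remove that token and put the item in a new container owned by $q$. Such a container is *sponsored*. Otherwise use Algorithm 1.
> 5. *Items of class 5.* If some bin consists of exactly two class-2 items of a linked type, add the item to that bin. Otherwise use Algorithm 1. Every tenth item of a type that is packed by Algorithm 1 gives that type a token.
> 6. Pack all remaining items by Algorithm 1.

The packing is feasible because each item is dominated by its type. An arrival needs at most a scan of the existing bins and types, so $n$ items take $O(n^2)$ arithmetic operations.

The following terms refer to the final packing. A type is *high* if it owns a waiting container, and *low* otherwise. A type of class 5 is *settled* if it holds no token. A type of class 2 is *settled* if all its two-item bins have received an item of class 5. Items inherit these labels from their types.

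**Observation 1.** *(a) No two lonely items fit together, and no lonely item fits with the vector of a waiting container. (b) Of two linked types, at least one is settled.*

Part (a) holds because the later of the two objects would not have opened a new bin. For (b), suppose that a token and a two-item bin of a linked type both remain. If the token existed when the second item of that bin arrived, step 4 would have put this item in a container. If the token came later, step 5 would have added the item that produced it to a two-item bin, and no token would have been produced.

Put $\lambda_2=1$, $\lambda_5=5/2$ and $\lambda_6=\lambda_7=3$.

**Lemma 4.** *If $\ell$ is lonely and $y$ is a high item of class $k$, then for every $t\in(0,1]$,*
$$\lambda_k\,s_t(\hat y)>1-s_t(\hat\ell).\tag{5}$$

*Proof:* By Lemma 1(a) and $\ell\le\hat\ell$, it suffices to show that $\ell+\lambda_k\hat y$ is infeasible. For $k\ne5$ this is Observation 1(a).

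For $k=5$, write $q=\hat y=(a,b)$. Some waiting container has a vector $p$ linked to $q$. Suppose that $\ell+\frac52q$ is feasible. Its second coordinate is then at most 1, so by (1),
$$F(\ell+\tfrac52q)-F(\ell+2q)\ge\frac a2+\frac b4=\frac{\rho(q)}2\Big(1-u(q)+\frac{u(q)^2}2\Big)\ge\frac{\rho(q)}4>\frac1{24}.$$
On the other hand,
$$F(\ell+p)-F(\ell+2q)\le10^{-3}+10^{-3/2}<\frac1{24}.$$
Hence $\ell+p$ is feasible, contradicting Observation 1(a). ■

We now assign weights. A lonely item has weight 1, and every other large item has weight $2/3$. Classes 2, 5, 6 and 7 follow Table I. An item of any other class $k$ has weight $1/k$, and a tiny item has weight $\frac{30}{29}\rho$.

**Table I.** Weights for Algorithm 2.

| Class | High | Low | Low and settled |
|---|---|---|---|
| 2 | $5/9$ | $13/27$ | $113/243$ |
| 5 | $4/15$ | $1/5$ | $5/27$ |
| 6 | $5/27$ | $13/81$ | – |
| 7 | $1/6$ | $5/36$ | – |

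**Lemma 5.** $B\le\sum_xw(x)+O(OPT^{4/5})$.

*Proof:* We distribute the cost of the bins as follows.

- Each large item pays its weight.
- The owner of a container pays 1 if it is waiting, and $1/3$ otherwise. If the container is sponsored, the item inside contributes $13/27$, so the owner's net payment is $14/27$ or $-4/27$.
- In a bin completed by step 5, each class-2 item pays $13/27$ and the class-5 item pays $1/27$.
- Every other item of class $k$ pays $1/k$, and each tiny item pays its weight.

This covers all bins except the active bins of Algorithm 1. By Lemma 2, it remains to show that each type pays at most its total weight plus $O(1)$. The averages below ignore these $O(1)$ rounding terms.

For class 2, a non-red item pays at most $1/2$. The average is therefore at most $\frac89\cdot\frac12+\frac19=\frac59$, and at most $\frac89\cdot\frac12+\frac1{27}=\frac{13}{27}$ for a low type. If the type is also settled, all non-red items except possibly one pay $13/27$. The average is then $\frac89\cdot\frac{13}{27}+\frac1{27}=\frac{113}{243}$.

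For class 5, the payment $1/27$ is below every entry of the row, so consider the items packed five per bin. There is one token for every ten of them. Their average is at most $\frac15+\frac1{10}\cdot\frac{14}{27}<\frac4{15}$, and at most $\frac15$ for a low type. For a low and settled type, every token has produced a payment of $-4/27$. The average is then $\frac15-\frac1{10}\cdot\frac4{27}=\frac5{27}$.

For classes 6 and 7, let $c=1$ for a high type and $c=1/3$ for a low type. The averages are at most $\frac4{27}+\frac c{27}$ and $\frac18+\frac c{24}$, respectively, which are the entries of the table. ■

**Lemma 6.** *There is a constant $\epsilon_0>0$ such that $w(U)\le\frac53+O(\epsilon_U)$ for every optimal bin $U$ that contains a regular item and has $\epsilon_U\le\epsilon_0$.*

*Proof:* Write $\epsilon=\epsilon_U$, take $t$ from (4), and put $s(x)=s_t(\hat x)$. Thus $s(U)\le1+O(\epsilon)$. By (3), every item that is not lonely satisfies $w(x)\le\frac53s(x)$. We distinguish three cases.

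**(i) $U$ has no lonely item.** Then $w(U)\le\frac53s(U)\le\frac53+O(\epsilon)$.

In the other cases, $U$ has a lonely item $\ell$, which is unique by Observation 1(a). Put $V=U\setminus\{\ell\}$ and $r=1-s(\ell)<1/2$. Then $s(V)\le r+O(\epsilon)$, and we must show $w(V)\le\frac23+O(\epsilon)$.

**(ii) $V$ has no low item of class 2.** Let $r'=\max(r,1/4)\le1/2$. An item $y\in V$ that is not high satisfies
$$w(y)\le\frac43s(y)\le\frac{2s(y)}{3r'}.$$
A high item $y$ of class $k$ satisfies $w(y)\le2/(3\lambda_k)$ by Table I, and $\lambda_ks(y)>r'$ by (3) and (5). So $w(y)\le2s(y)/(3r')$ here too. Summing over $V$ gives $w(V)\le\frac23+O(\epsilon)$.

**(iii) $V$ has a low item $x$ of class 2.** Put $W=V\setminus\{x\}$. Since $s(x)>1/3>2r/3$,
$$s(W)\le\frac r3+O(\epsilon)\le\frac16+O(\epsilon).\tag{6}$$
For small $\epsilon$, all regular items of $W$ therefore have class at least 5.

Suppose first that $W$ has an item $y$ of class 5. The sizes of $\hat\ell,\hat x,\hat y$ exceed $1/2,1/3,1/6$, and their equivalent sizes sum to at most $1+O(\epsilon)$. Hence both their sizes and their equivalent sizes are within $O(\epsilon)$ of these three numbers. The other items of $U$ have total weight $O(\epsilon)$.

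By (2), the directions of $\hat x$ and $\hat y$ are within $O(\sqrt\epsilon)$ of $t$. By (1), both coordinates of $\hat x-2\hat y$ are $O(\sqrt\epsilon)$ in absolute value. Also $s_t(2\hat x+\hat y)=\frac56+O(\epsilon)$. So for small $\epsilon$ the two types are linked. Moreover, $\frac52s(y)=\frac5{12}+O(\epsilon)<r$, so $y$ is low by (5). Observation 1(b) now gives
$$w(x)+w(y)\le\max\Big(\frac{113}{243}+\frac15,\ \frac{13}{27}+\frac5{27}\Big)=\frac23 .$$

Suppose next that $W$ has no item of class 5. Since $w(x)\le13/27$, it is enough to prove $w(W)\le\frac5{27}+O(\epsilon)$. We use the first of the following subcases that applies.

(a) *$W$ has a high item $y$.* Its class is 6 or 7, so $w(y)\le5/27$, and $s(y)>r/3$ by (5). By (6), the rest of $W$ has weight $O(\epsilon)$.

(b) *$W$ has an item of class 6.* The rest of $W$ has equivalent size at most $\frac1{42}+O(\epsilon)\le\frac1{28}$. Its items are tiny or of class at least 28, so they satisfy $w\le\frac{28}{27}s$. Thus $w(W)\le\frac{13}{81}+\frac2{81}+O(\epsilon)=\frac5{27}+O(\epsilon)$.

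(c) *$W$ has an item of class 8.* The rest has equivalent size at most $\frac1{18}+O(\epsilon)\le\frac1{17}$, so its items satisfy $w\le\frac{18}{17}s$. Thus $w(W)\le\frac18+\frac1{17}+O(\epsilon)$, and $\frac18+\frac1{17}<\frac5{27}$.

(d) *Otherwise,* each item of $W$ is tiny, low of class 7, or of class at least 9. All of these satisfy $w\le\frac{10}9s$, and (6) gives $w(W)\le\frac5{27}+O(\epsilon)$. ■

We can now state the main upper bound.

**Theorem 2.** *For every $\alpha\in(0,1/2]$ and every list of individually feasible independent Gaussian items, Algorithm 2 produces a feasible packing with*
$$B\le\frac53OPT+O(OPT^{4/5}).$$
*The hidden constant is absolute.*

*Proof:* Combine Lemmas 3, 5 and 6. ■

## VI. Matching Lower Bounds

Throughout this section $\alpha<1/2$, so $\beta>0$. Every size $\rho\in(0,1]$ and direction $u\in(0,1)$ is then realized by the item with $\mu=\rho(1-u)$ and $\sigma=u\sqrt\rho/\beta$.

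Fix an integer $g\ge3$ and a number $u_0\in(0,1/2]$, and put $\theta=u_0/(64g)$. The adversary releases items $1,2,\dots$. Item $i$ has a *nominal size* $c_i\in\{1/g,2/g\}$ and may have a *parent* among the earlier items. Let $A_i$ consist of $i$ and its ancestors. The size and direction of item $i$ are
$$\rho_i=c_i-\theta^{2i+1},\qquad u_i=u_0+\sum_{j\in A_i}\theta^j .$$

**Lemma 7.** *Let $U$ be a set of these items, with earliest item $i$ and total nominal size $c$. Then $U$ is feasible if and only if either $c<1$, or $c=1$ and $i$ is an ancestor of every other item of $U$.*

*Proof:* By (2) and Lemma 1(a), $U$ is feasible exactly when some $t\in(0,1]$ satisfies
$$\sum_{j\in U}\rho_j(u_j-t)^2\le t(2-t)(1-c+D),\qquad D=\sum_{j\in U}\theta^{2j+1}.\tag{7}$$
Here $\theta^{2i+1}\le D\le2\theta^{2i+1}$, and $c$ is a multiple of $1/g$.

If $c>1$, the right side of (7) is negative. If $c<1$, take $t=u_0$. The left side is at most $4\theta^2$ and the right side is at least $u_0/g$, so (7) holds.

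Let $c=1$. If $i$ is an ancestor of all the other items, take $t=u_i$. Then $|u_j-t|\le2\theta^{i+1}$ for all $j\in U$. The left side is at most $4\theta^{2i+2}\le u_0\theta^{2i+1}$, so (7) holds.

Otherwise $i\notin A_j$ for some $j\in U$. The least index in the symmetric difference of $A_i$ and $A_j$ is at most $i$, so $|u_i-u_j|\ge\theta^i/2$. All sizes are at least $1/(2g)$. Hence for every $t$ the left side is at least $\theta^{2i}/(32g)$, while the right side is at most $2\theta^{2i+1}\le\theta^{2i}/(64g)$. ■

Now fix a deterministic online algorithm. At a given moment, an item is *solitary* if it is the only item in its bin, and *accompanied* otherwise. Our adversary obeys one rule: *the parent of a new item must be accompanied at that moment.* An accompanied item stays accompanied, so all ancestors of a new item are accompanied.

**Observation 2.** *Every bin of the algorithm has total nominal size below 1.*

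Indeed, the first item of a bin is solitary when the second arrives, so it is not an ancestor of the second. Lemma 7 then applies.

The next lemma shows that the optimum can nevertheless group almost all items under parents.

**Lemma 8.** *Suppose that $B\le R\cdot OPT+C$ on all lists of the above form, where $R<g/2$. There is a constant $n_0$ with the following property. For each $d\ge2$ and for arbitrarily large $P$, the adversary can release items of nominal size $1/g$ so that all but at most $n_0$ of them are partitioned into $P$ groups. Each group consists of an accompanied item, its head, and $d-1$ children of the head.*

*Proof:* Suppose that $n$ items have been released and $n_1$ of them are solitary. Observation 2 and Lemma 7 give
$$B\ge n_1+\frac{n-n_1}{g-1},\qquad OPT\le\frac n{g-1}+1 .$$
Hence $n_1\le\frac{R-1}{g-2}n+O(1)$. As $R<g/2$, there is an $n_0$ such that $n_1<n/2$ whenever $n\ge n_0$.

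Release the first $n_0$ items without parents. From then on, accompanied items outnumber solitary ones, so some accompanied item has no solitary child. Choose such an item as the parent of the next item. In this way no item ever has two solitary children.

Stop after any number $n\ge n_0$ of items. Make each of the $P>n/2$ currently accompanied items the head of its own group, and add its solitary child if it has one. Only solitary items without a parent are left over. Finally, release further children of the heads until every group has $d$ items. ■

**Theorem 3.** *Let $\alpha\in(0,1/2)$, and consider lists with $h\mu_i+\beta\sqrt h\,\sigma_i\le1$ for all $i$. Every deterministic online algorithm has asymptotic ratio at least $5/3$ if $h\in\{1,2\}$, and at least $h/(h-1)$ if $h\ge3$. Thus Theorems 1 and 2 give the optimal deterministic ratio for every $h$.*

*Proof:* Suppose that the ratio is smaller than claimed, and choose $R$ strictly between the two values. Then $B\le R\cdot OPT+C$ on all admissible lists, for some constant $C$. (A list with small $OPT$ can be extended until $OPT$ reaches a fixed threshold, and this does not decrease $B$.)

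For $h\ge3$, apply Lemma 8 with $g=d=h$, noting that $R<h/(h-1)\le h/2$. Each group fits in one bin by Lemma 7, so $OPT\le P+n_0$. Observation 2 gives $B\ge hP/(h-1)$. This is a contradiction for large $P$.

For $h\le2$, apply Lemma 8 with $g=4$ and $d=2$. At least $2P$ items of nominal size $1/4$ have then been released. Let $n_1$ of them be solitary at this point. No bin holds more than three, so the algorithm has already used at least
$$n_1+\frac{2P-n_1}3=\frac23(P+n_1)\tag{8}$$
bins.

Declare all $P$ heads *pending*. While some item $v$ is pending, release a child of $v$ with nominal size $1/2$. There are two outcomes.

- The algorithm opens a new bin. We add the child to the group of $v$, and $v$ stops being pending.
- The algorithm uses an existing bin. By Observation 2, that bin held only a solitary item of nominal size $1/4$. The child is now accompanied. We make it the pending head of a new group, and $v$ remains pending.

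The second outcome occurs $m\le n_1$ times, so the process ends. There are then $P+m$ groups, and the algorithm has opened one new bin for each.

Every group has nominal sizes $(\frac14,\frac14,\frac12)$ or $(\frac12,\frac12)$, and its head is the parent of its other items. By Lemma 7, $OPT\le P+m+n_0$. By (8),
$$B\ge\frac23(P+n_1)+(P+m)\ge\frac53(P+m).$$
This is a contradiction for large $P$. All items have size below $1/2$, so the list is admissible. ■

We remark that $u_0$ may be arbitrarily small. The bound $5/3$ therefore holds even if all means exceed $1/5$ and every $\sigma_i/\mu_i$ is below a prescribed positive constant, which meets the modelling assumptions of [1]. The construction does use an unbounded number of distinct means, specified with growing precision.

## VII. Extension to Randomized Algorithms

The adversary of Theorem 3 watches which large items join smaller ones. Hiding this choice lowers the ratio.

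**Algorithm 3** is Algorithm 2 with two changes.

1. On arrival, each large item is independently declared *willing* with probability $2/3$. Only willing items may share a bin with a container. The pairing of large items with each other is unchanged.
2. Every tenth item of each type of class 2, 3 or 6 is red, and every eighth of each type of class 7. A container of class 3 holds one item, and we put $\lambda_3=1$.

**Theorem 4.** *For every $\alpha\in(0,1/2]$ and every list fixed in advance, Algorithm 3 satisfies*
$$E[B]\le1.66\,OPT+O(OPT^{4/5}).$$

*Proof:* We change the payments in Lemma 5. A lonely item pays 1, and two paired large items pay $1/2$ each. A large item with a container pays $0.74$, and the owner of the container pays $0.26$. The class-2 contribution $13/27$ becomes $0.48$, so a class-5 item that joins a two-item bin pays $0.04$. The same averaging gives the weights in Table II. The remaining items that are not large keep their weights.

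**Table II.** Weights for Algorithm 3.

| Class | High | Low | Low and settled |
|---|---|---|---|
| 2 | $0.55$ | $0.476$ | $0.458$ |
| 3 | $0.4$ | $0.326$ | – |
| 5 | $0.252$ | $0.2$ | $0.178$ |
| 6 | $11/60$ | $0.159$ | – |
| 7 | $1/6$ | $0.136$ | – |

A large item that shares its optimal bin with another large item has its payment as its weight. For the other large items, call a type *exposed* if one of its willing items is lonely at the end. Such an item has weight 1 if its type is exposed, and $0.83$ otherwise.

To justify the value $0.83$, consider the $n$ items of one type that are the only large item in their optimal bins. Let $X$ of them be willing, so that $X$ is binomial with parameters $n$ and $2/3$. If the type is not exposed, they pay at most $n-0.26X$. Their payment therefore exceeds their weight by at most $\max(0,\,0.17n-0.26X)$. Since $0.26\cdot\frac23>0.17$, Hoeffding's inequality bounds the expectation of this excess by $O(ne^{-\Omega(n)})=O(1)$. So Lemma 5 holds in expectation.

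By Lemma 3, it remains to show $E[w(U)]\le1.66+O(\epsilon)$ when $\epsilon=\epsilon_U$ is small. Such a bin has at most two large items.

Suppose that it has two, $x$ and a later item $x'$. The other items have total weight $O(\epsilon)$. If $x$ is lonely when $x'$ arrives, then $x'$ is paired, and the two pay at most $3/2$. If $x$ is not lonely at that time, it pays $1/2$ when unwilling and at most $0.74$ when willing. Their expected total weight is thus at most $\frac13\cdot1.5+\frac23\cdot1.74=1.66$.

Suppose now that $U$ has at most one large item. We follow the proof of Lemma 6, for each outcome of the random choices. If $U$ has no large item of an exposed type, all its items satisfy $w\le1.66\,s$, and we are done as in case (i).

Otherwise let $\ell$ be that item. Some lonely willing item has type $\hat\ell$, and the proof of Lemma 4 applied to it gives (5). We must show $w(V)\le0.66+O(\epsilon)$.

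In case (ii), high items satisfy $w\le0.66/\lambda_k$ and all other items satisfy $w\le1.32\,s$. The same summation gives the bound.

In case (iii), if $W$ has an item $y$ of class 5, then
$$w(x)+w(y)\le\max(0.458+0.2,\ 0.476+0.178)<0.66 .$$
If not, we need $w(W)\le0.184+O(\epsilon)$. Subcases (a), (b) and (c) give $\frac{11}{60}$, $0.159+\frac2{81}$ and $\frac18+\frac1{17}$, all below $0.184$.

In subcase (d), suppose first that $W$ has an item of class 9. The rest has equivalent size at most $\frac1{15}+O(\epsilon)\le\frac1{14}$ and satisfies $w\le\frac{15}{14}s$. This gives $\frac19+\frac1{14}<0.184$. If there is no such item, then $w\le1.1\,s$ throughout $W$, which gives $\frac{11}{60}$. ■

## VIII. Conclusion

For independent Gaussian demands, identical servers and any violation probability below $1/2$, the optimal deterministic asymptotic ratio for online consolidation is $5/3$. It is $h/(h-1)$ when $h\ge3$ copies of each VM fit on a server. Randomization achieves $1.66$ on lists fixed in advance, and we do not claim that this constant is optimal. The best randomized ratio remains open. So does the best deterministic ratio when the means come from a fixed finite set, where our upper bounds apply but our lower bounds do not.
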